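# Exchangeable bootstrap bands for the cumulative hazard without independence between individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstraps that reweight individuals are justified in survival analysis by independence between individuals. Martingale methods replace independence by the assumption that the risk sets stabilize. We remove the first assumption and determine what remains true without the second.

The setting is a correctly specified Cox model with bounded covariates and bounded log baseline hazard; without covariates it gives the Nelson–Aalen estimator. Entry, censoring, covariates and stopping may depend on the past of all individuals, through any rule that does not involve the parameter. The weights have a moment of order above two. Inference is reported on any event on which observable conditions hold: risk sets and information are of order $n$, and exposure has bounded variation and is not dominated by one individual.

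We prove that the exchangeable bootstrap, including Efron's, is then always asymptotically Gaussian with the martingale covariance. It is valid at a given parameter if and only if changes of order $n^{-1/2}$ in the parameter have a vanishing effect on the law of the exposure. For every sequence of designs, grid- and box-calibrated bands have nominal coverage in logarithmic mean over $n$ at almost every parameter. The convergence is ordinary at almost every parameter where the exposure has a limit law. Here "almost every" refers to any Gaussian measure with full support. Neither the exceptional set nor the logarithmic mean can be removed.

## 1. Introduction

Simultaneous confidence bands for a cumulative hazard are often calibrated by resampling. Lin et al. (2026) proposed the exchangeable bootstrap of Præstgaard & Wellner (1993), with the same weights in the numerator and denominator of the Nelson–Aalen ratio, together with box calibration. They proved asymptotic coverage for independent, identically distributed individuals and suggested an extension to repeated events by the same empirical-process argument.

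Many event histories are not independent. A trial that closes after a fixed number of events censors each patient according to the outcomes of the others. An adaptive trial chooses treatments from earlier outcomes, and in an epidemic one person's infection puts others at risk.

The classical results for Efron's bootstrap assume independence (Efron, 1981; Akritas, 1986). The wild bootstrap of Lin et al. (1994) has instead been justified by martingale arguments (Bluhmki et al., 2019; Dietrich et al., 2025), and is commonly preferred for that reason. Rühl et al. (2023) found in simulations of event-driven trials that Efron's bootstrap can be biased when the wild bootstrap is not. They attributed this to the failure of random censoring.

Two assumptions are therefore at issue. The first is *independence*, which appears necessary for resampling individuals. The second is *stability*, the convergence of the normalized risk sets to a deterministic limit. Stability underlies the standard martingale theory (Aalen, 1978; Andersen & Gill, 1982; Andersen et al., 1993), including that of the wild bootstrap. It cannot be checked from one data set, and adaptive designs can violate it (Zhang et al., 2020).

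We treat both in a correctly specified Cox model with bounded covariates and bounded log hazard. The design may be any parameter-free rule. Our other requirements are an observable condition on the exposure (Condition 1) and a moment condition on the weights (Condition 2).

- Theorem 1 shows that the exchangeable bootstrap reproduces the martingale covariance with neither independence nor stability.
- Theorem 2 gives a necessary and sufficient condition for validity at a given parameter. Stability is sufficient.
- Theorem 3 drops stability altogether. At almost every parameter, the coverage error tends to zero in logarithmic mean. It tends to zero in the ordinary sense at almost every parameter where the exposure has a limit law, even a random one.
- Theorem 4 shows that both qualifications are needed, even for right-censored lifetimes.

The closest antecedents of Theorem 1 are Chatterjee & Bose (2005) and Pauly (2011), who applied exchangeable weights to finite-dimensional martingale difference arrays. Here the resampled histories run concurrently and influence one another, so they need not form such an array in any order. The use of calendar-time martingales for staggered entry goes back to Sellke & Siegmund (1983); see also Bilias et al. (1997).

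Theorems 2 and 3 build on an idea from parametric theory. There, convergent locally quadratic experiments are mixed normal at almost every parameter (Jeganathan, 1982; Le Cam & Yang, 2000), and averaging over the parameter removes the effect of adaptation (Woodroofe, 1989; see also Du et al., 2025). Our parameter is infinite-dimensional, and the logarithmic statement assumes no convergence of the experiments. Its proof adapts the second-moment method for almost sure central limit theorems (Lacey & Philipp, 1990).

Section 2 sets up the model, Section 3 treats the bootstrap law, and Section 4 treats coverage. Section 5 gives examples and Section 6 discusses limitations. All proofs are in the Supplementary Material below.

## 2. General censorship model

Fix $\tau>0$ and $p\ge0$, and put $\mathcal X=[0,\tau]\times[-1,1]^p$. An event occurs at a calendar time $s$ and carries a mark $x=(u,z)\in\mathcal X$. Here $u$ is time on the scale of analysis, such as time since entry, and $z$ is the covariate. We write $\mu f=\int f\,d\mu$ for a measure $\mu$.

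A *design* of size $n$ is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s),\mathsf P_0)$, with $\mathcal F=\mathcal F_\infty$, carrying marked point processes $\mu_1,\dots,\mu_n$ on $(0,\infty)\times\mathcal X$. At most one event occurs at any calendar time. The compensators $\rho_1,\dots,\rho_n$ put no mass on single calendar times. For example, an individual with entry time $e_i$, at-risk indicator $Y_i(s)$ and covariate $Z_i(s)$ has
$$
\rho_i(ds,dx)=Y_i(s)\,\delta_{(s-e_i,Z_i(s))}(dx)\,ds .
$$
Each $\rho_i$ may depend on the entire past of the study.

Let $N_i$ and $R_i$ be the projections of $\mu_i$ and $\rho_i$ onto $\mathcal X$. They record the occurrences and the exposure of individual $i$. Put $N=\sum_iN_i$, $R=\sum_iR_i$ and $\bar R_n=R/n$. We require
$$
R_i(du,dz)=R_i(u,dz)\,du,\qquad R(\mathcal X)\le C_0n,
$$
where $C_0$ is a constant and the kernel is weakly left-continuous in $u$ and continuous at zero. The bound on total exposure can be enforced by closing the study.

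A parameter is a pair $\theta=(\beta,\eta)$, with $\beta\in\mathbb R^p$ and $\eta$ a bounded Borel function on $[0,\tau]$. We identify it with the function $\theta(x)=\beta^{\mathrm T}z+\eta(u)$ and write
$$
H(t)=\int_0^te^{\eta(u)}du,\qquad \|\theta\|_\infty=|\beta|+\sup|\eta|,\qquad \|\theta\|_2=|\beta|+\|\eta\|_{L^2}.
$$
The law of the study at $\theta$ is defined by
$$
\frac{d\mathsf P_\theta}{d\mathsf P_0}=\exp\{N\theta-R(e^\theta-1)\}. \tag{1}
$$
Since the exposure is bounded, $\mathsf P_\theta$ is a probability measure under which $\mu_i$ has compensator $e^\theta\rho_i$ (Jacod, 1975). Equation (1) is the usual likelihood when the rules for entry, censoring and covariates do not involve $\theta$ (Andersen et al., 1993, Ch. III).

For $k=0,1,2$, define
$$
S_k(b,u)=n^{-1}\sum_i\int z^{\otimes k}e^{b^{\mathrm T}z}R_i(u,dz).
$$
Let $\|g\|_v$ be the supremum norm of $g$ plus its total variation. Let $a_i$ be the supremum of $\|\int f(z)R_i(\cdot,dz)\|_v$ over functions $f$ with bound and Lipschitz constant at most one. One spell at risk with a fixed covariate has $a_i\le3$.

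**Condition 1.** There are a constant $c_0>0$ and a sequence $\epsilon_n\to0$ such that, on the event $A_n\in\mathcal F$:

1. $\sum_ia_i\le C_0n$ and $\max_ia_i\le\epsilon_nn$;
2. $\inf_uS_0(0,u)\ge c_0$;
3. if $p\geq1$, the smallest eigenvalue of $\int_0^\tau(S_2-S_1S_1^{\mathrm T}/S_0)(0,u)\,du$ is at least $c_0$.

We regard $A_n$ as the event that an analysis is reported. All three items are observable. We do not assume that $\mathsf P_\theta(A_n)\to1$, and $A_n$ may also involve arbitrary selection on the outcomes.

## 3. Exchangeable bootstrap

**Condition 2.** The weights $W=(W_1,\dots,W_n)$ are exchangeable, nonnegative and independent of the data, with $\sum_iW_i=n$. Moreover, $n^{-1}\sum_i(W_i-1)^2\to1$ in probability and $\sup_n\mathsf EW_1^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

Efron's multinomial weights and renormalized exponential weights both qualify. Put $\bar N^W=n^{-1}\sum_iW_iN_i$, and define $S_k^W$ by replacing $R_i$ with $W_iR_i$. Let $\hat\beta^W$ maximize
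$$
b\mapsto\int\{b^{\mathrm T}z-\log S_0^W(b,u)\}\,\bar N^W(dx),
$$
and let
$$
\widehat H^W(t)=\int_{\{u\le t\}}\frac{\bar N^W(dx)}{S_0^W(\hat\beta^W,u)} .
$$
Where these are undefined, assign arbitrary measurable values. Unit weights give the Cox and Breslow estimators $\hat\beta$ and $\widehat H$. When $p=0$, $\widehat H^W$ is the weighted Nelson–Aalen estimator of Lin et al. (2026). Write
$$
T_n=\sqrt n(\hat\beta-\beta,\ \widehat H-H),\qquad T_n^W=\sqrt n(\hat\beta^W-\hat\beta,\ \widehat H^W-\widehat H),
$$
viewed as elements of $\mathbb D=\mathbb R^p\times D[0,\tau]$.

The ratio structure is what makes independence unnecessary. Take $p=0$, and put $M_i=N_i-e^\theta R_i$ and $Y_i(u)=R_i(du)/du$. Whenever the denominator is positive,
$$
\widehat H^W(t)-H(t)=\int_0^t\frac{\sum_iW_iM_i(du)}{\sum_iW_iY_i(u)} .
$$
The bootstrap therefore reweights the martingales $M_i$. These are orthogonal because they have no common jumps, however dependent the individuals are.

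For an exposure measure $r(u,dz)\,du$, put
$$
s_k(u)=\int z^{\otimes k}e^{\beta^{\mathrm T}z}r(u,dz),\qquad \bar z=s_1/s_0,\qquad \mathcal I=\int_0^\tau(s_2-s_1s_1^{\mathrm T}/s_0)\,dH .
$$
Let $\Gamma(\theta,r)$ be the law of $(\xi,\zeta)$, where $\xi\sim N(0,\mathcal I^{-1})$ is independent of a standard Brownian motion $B$, and
$$
\zeta(t)=B\Big(\int_0^t\frac{dH}{s_0}\Big)-\xi^{\mathrm T}\int_0^t\bar z\,dH .
$$
This is the limit found by Andersen & Gill (1982) when the exposure converges to $r$.

**Theorem 1.** *Consider any sequence of designs, assume Conditions 1 and 2, and let $\|\theta_n-\theta\|_\infty\to0$. Then, in $\mathsf P_{\theta_n}$-probability,*
$$
1_{A_n}\,d_{\mathrm{BL}}\big\{\mathrm{law}(T_n^W\mid\mathcal F),\ \Gamma(\theta,\bar R_n)\big\}\to0,
$$
*where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance.*

**Remark 1.** For $p=0$, the Gaussian wild bootstrap has the conditional law of $B\circ\hat v$, where $\hat v(t)=n^{-1}\int_0^t dN/S_0^2$. By Lemma 1 and (S1) below, $\hat v-\int_0^\cdot dH/S_0\to0$ uniformly, in probability on $A_n$. Thus the wild and exchangeable bootstraps agree to first order under every design.

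Some restriction on $\max_ia_i$ is needed. If one individual carries all the exposure, then $\widehat H^W=\widehat H$ whenever that individual's weight is positive.

## 4. Coverage of the bands

### 4.1. Coverage at a given parameter

Let $E_j$ range over the analysis times of the events. The grid discrepancy is $\|\widehat H^W-\widehat H\|_\infty$. The box discrepancy of Lin et al. (2026), with boundary value $\widehat H^W(\tau)$, is
$$
\|\widehat H^W-\widehat H\|_\infty\vee\max_j\{\widehat H^W(E_j)-\widehat H(E_j-)\}.
$$
Fix $\alpha\in(0,1)$, and let $\hat q$ be the conditional $(1-\alpha)$-quantile of either discrepancy. The coverage error of the band $\widehat H\pm\hat q$ is
$$
c_n(\theta)=\mathsf P_\theta\big(A_n,\ \|\widehat H-H\|_\infty\le\hat q\big)-(1-\alpha)\mathsf P_\theta(A_n).
$$

Let $\mathcal M$ be the weakly compact space of measures on $\mathcal X$ with mass at most $C_0$. For bounded continuous $\psi$ on $\mathcal M\times\mathbb D$, put
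$$
\Delta_n(\theta;\psi)=\mathsf E_\theta\big[1_{A_n}\{\psi(\bar R_n,T_n)-\psi(\bar R_n,T_n^W)\}\big].
$$
We call the bootstrap *valid at $\theta$* if $\Delta_n(\theta;\psi)\to0$ for every such $\psi$. When $\mathsf P_\theta(A_n)\to1$ and $\bar R_n$ has a deterministic limit, Theorem 1 shows that this is ordinary bootstrap consistency. In general it requires the bootstrap to be correct given the exposure.

Define the reported exposure $\omega_n=1_{A_n}\bar R_n$. For a parameter direction $h$ and a continuous function $\varphi$ on $\mathcal M$, put
$$
d_n(\theta;h,\varphi)=\mathsf E_{\theta+h/\sqrt n}\,\varphi(\omega_n)-\mathsf E_\theta\,\varphi(\omega_n).
$$

**Theorem 2.** *Under Conditions 1 and 2, the bootstrap is valid at $\theta$ if and only if $d_n(\theta;h,\varphi)\to0$ for all $h$ and $\varphi$. In that case $c_n(\theta)\to0$.*

**Corollary 1.** *Under Conditions 1 and 2, the bootstrap is valid at $\theta$ and $c_n(\theta)\to0$ in either of the following cases.*

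1. *$\omega_n$ converges in $\mathsf P_\theta$-probability to a deterministic limit.*
2. *More generally, the distance in $\mathcal M$ from $\omega_n$ to some $\mathcal F_{\sigma_n}$-measurable $\omega_n'$ tends to zero in $\mathsf P_\theta$-probability. Here $\sigma_n$ is a stopping time at which the accumulated exposure is at most a deterministic $o(n)$.*

### 4.2. Coverage without stable risk sets

Let $\mathbb B$ be a separable Banach space of bounded Borel functions on $[0,\tau]$. Assume that its norm dominates the supremum norm and that it is dense in $L^2$. Examples are $C[0,\tau]$ and $C^k[0,\tau]$. Let $\Pi$ be any Gaussian measure with full support on $\Theta=\mathbb R^p\times\mathbb B$. The procedure does not use $\Pi$, which serves only to define null sets and averages.

**Theorem 3.** *Consider any sequence of designs and assume Conditions 1 and 2.*

*(i) For $\Pi$-almost every $\theta$,*
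$$
\frac1{\log L}\sum_{n\le L}\frac{c_n(\theta)}n\to0\qquad(L\to\infty).
$$
*The same holds with $\Delta_n(\theta;\psi)$ in place of $c_n(\theta)$, for all $\psi$.*

*(ii) For $\Pi$-almost every $\theta$ at which $\omega_n$ converges in distribution, the bootstrap is valid and $c_n(\theta)\to0$.*

*(iii) For every $\theta$, and every sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$,*
$$
\int c_n(\theta+\delta_ng)\,\Pi(dg)\to0 .
$$

The null sets depend on the designs and on the events $A_n$.

Part (i) has a direct consequence for almost every $\theta$ with $\liminf\mathsf P_\theta(A_n)>0$. If the coverage conditional on $A_n$ has a limit at all, that limit is $1-\alpha$. Part (iii) holds uniformly over designs, because the sequence of designs is arbitrary. It says that a random perturbation of the hazard, of any vanishing order larger than $n^{-1/2}$, removes the effect of adaptation on average.

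### 4.3. Designs that defeat the bands

**Theorem 4.** *Let $p=0$, $\tau=1$ and $\varepsilon>0$, and assume Condition 2. Consider $n$ independent lifetimes with a common log hazard $\eta$, where $\|\eta\|_\infty\le1$, subject to adaptive right censoring. There are censoring rules with the following properties. In both cases Condition 1 holds on events of probability tending to one, with $c_0$ depending on $\varepsilon$ and $\alpha$.*

*(i) For each such $\eta$, some sequence of rules makes the coverage at $\eta$ at most $\varepsilon$ for all large $n$.*

*(ii) There are a single sequence of rules and a constant $\gamma>0$ such that, for every such $\eta$ and all large $j$, the coverage is at most $\varepsilon$ for at least $\gamma4^j$ consecutive sample sizes in $[4^j,4^{j+1})$.*

By (i), the exceptional set in Theorem 3 can be nonempty. By (ii) with $\varepsilon<1-\alpha$, even the arithmetic means $L^{-1}\sum_{n\le L}c_n(\theta)$ can fail to tend to zero on an entire ball of parameters. Such a ball has positive $\Pi$-measure, so the logarithmic mean in Theorem 3(i) cannot be replaced by the arithmetic mean.

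## 5. Examples

**Event-driven trials.** Suppose that patients are independent and identically distributed, with staggered entry and one spell each. The trial closes at the $\lceil\kappa n\rceil$th event, and the expected fraction of patients with an event crosses $\kappa$ strictly at calendar time $s^*$.

The closing time then tends to $s^*$ in probability. The exposure accumulated between these two times is $o_p(n)$, so $\bar R_n$ has a deterministic limit by the law of large numbers. If $\mathsf P_\theta(A_n)\to1$, Corollary 1 shows that Efron's bootstrap is consistent. In this regime, under a correct model, dependent censoring cannot cause a first-order failure of the kind suggested by Rühl et al. (2023).

**Adaptive trials.** Recruitment, allocation and stopping may use any interim analysis, on either time scale. Theorems 1 and 3 apply without an analysis of the rule. Taking $A_n$ to include the selection of a particular arm gives coverage conditional on that selection, in the senses of Theorem 3.

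**Epidemics.** In the contact-interval model of Kenah (2013), $u$ is the infectiousness age of the source. Suppose that sources are observed and that the contact network has degrees at most $D$. Assign each infectious–susceptible pair to its susceptible member. With fixed pair covariates, $a_i\le3D$.

Taking $A_n$ to be a large outbreak satisfying Condition 1, Theorems 1 and 3 apply without a limit theorem for the epidemic. Assigning each pair to its infectious member instead gives the same first-order bootstrap law.

**Multistate models.** Several transition types can be handled by placing their time axes side by side in $[0,\tau]$ and allowing functions in $\mathbb B$ to jump at the joins. The results then hold jointly for the cumulative transition hazards.

## 6. Discussion

Under the model and conditions of Sections 2 and 3, dependence between individuals gives no first-order reason to prefer the wild bootstrap to the exchangeable bootstrap. The remaining obstacle is sensitivity of the exposure to local changes in the parameter. Theorem 3 shows that this sensitivity cannot bias coverage persistently in one direction on a set of positive measure.

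The results have several limits. They give no rates and do not rank resampling schemes in finite samples. They require a correct intensity model, a parameter-free design and information of order $n$. The exceptional set may contain a hypothesis of interest, such as equality of two treatments. Validity there must be checked through Theorem 2.

## Supplementary material

### S1. Weak convergence framework

We give $D[0,\tau]$ the Skorokhod metric, which is dominated by the uniform norm. All limit laws below are carried by continuous paths.

Unless stated otherwise, $\|\theta_n-\theta\|_\infty\to0$ and the data have law $\mathsf P_{\theta_n}$, with cumulative hazard $H_n$. The symbols $o_p$ and $O_p$ refer to the joint law of the data and weights, and are asserted only on $A_n$. Constants $C$ do not depend on $n$ or the design. We may assume that $n\epsilon_n\ge1$.

We use three published results.

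**(F1)** Let $X$ be the terminal value of a square-integrable martingale started at zero, with jumps bounded by $b$ and total predictable variation $V$. Then
$$
\mathsf P(|X|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2bx)\}
$$
(Freedman, 1975; van de Geer, 1995).

**(F2)** Suppose that constants $x_{ni}$ satisfy $n^{-1}\sum_i(x_{ni}-\bar x_n)^2\to\sigma^2$ and $n^{-1}\max_i(x_{ni}-\bar x_n)^2\to0$. Under Condition 2,
$$
n^{-1/2}\sum_i(W_i-1)x_{ni}\rightsquigarrow N(0,\sigma^2)
$$
(Præstgaard & Wellner, 1993, Lemma 4.6). The case $\sigma=0$ follows from the bound $\operatorname{var}\sum_i(W_i-1)x_{ni}\le C\sum_ix_{ni}^2$, which holds because the weights are exchangeable with a fixed sum.

**(F3)** The supremum norm of a nonzero continuous centred Gaussian process on $[0,\tau]$ has a continuous distribution function, strictly increasing on $(0,\infty)$ (Gaenssler et al., 2007). The Cameron–Martin space of $\Pi$ is dense in $\Theta$. For a nonzero element $h$ of that space, the conditional laws of $\Pi$ on lines parallel to $h$ are nondegenerate normal. The translate of $\Pi$ by $th$ tends to $\Pi$ in total variation as $t\to0$ (Bogachev, 1998).

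Put
$$
M_i=N_i-e^{\theta_n}R_i,\qquad \mathbb M^W=n^{-1/2}\sum_iW_iM_i,
$$
and write $\mathbb M$ when all weights equal one. We represent $\mathbb M^W$ by the pair $(m_0^W,m_1^W)$, where $m_0^W(t)=\mathbb M^W1_{\{u\le t\}}$ and $m_1^W=\mathbb M^Wz$.

Let $g$ be left-continuous with bounded variation, and let $m$ be càdlàg with $m(0)=0$. Define $\int_0^tg\,dm$ by integration by parts; this agrees with the Stieltjes integral when $m$ has bounded variation. Write $w(m,\delta)$ for the modulus of continuity. For $\delta=\tau/k$ with $k$ an integer,
$$
\sup_t\Big|\int_0^tg\,dm\Big|\le\|g\|_v\|m\|_\infty,\qquad
\sup_t\Big|\int_0^tg\,dm\Big|\le\|g\|_v\,w(m,\delta)+\frac2\delta\|g\|_{L^1}\|m\|_\infty. \tag{S1}
$$
The second bound follows by applying the first to the difference between $m$ and its linear interpolant on a mesh of size $\delta$.

Let $\mathcal K\subset\mathcal M$ be the closure of the set of values taken by $\bar R_n$ on $A_n$, for all $n$. It is compact and excludes zero. By Helly's theorem and Condition 1, the functions $s_k$ have uniformly bounded variation on $\mathcal K$ and depend continuously on $r$ in $L^1$. Also $s_0$ and $\mathcal I$ are uniformly bounded below. For $\mathcal I$, this uses
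$$
y^{\mathrm T}(s_2-s_1s_1^{\mathrm T}/s_0)y=\min_c\int(y^{\mathrm T}z-c)^2e^{\beta^{\mathrm T}z}r(u,dz).
$$

For $r\in\mathcal K$ and $m=(m_0,m_1)$, define $\mathsf L_rm=(\xi,\zeta)$ by
$$
\xi=\mathcal I^{-1}\Big(m_1-\int_0^\tau\bar z\,dm_0\Big),\qquad
\zeta(t)=\int_0^t\frac{dm_0}{s_0}-\xi^{\mathrm T}\int_0^t\bar z\,dH .
$$
By (S1), these linear maps have uniformly bounded norms, and $(r,m)\mapsto\mathsf L_rm$ is continuous wherever $m_0$ is continuous. On continuous paths, $\mathsf L_r$ has the continuous inverse
$$
m_0(t)=\int_0^ts_0\,\{d\zeta+\xi^{\mathrm T}\bar z\,dH\},\qquad m_1=\mathcal I\xi+\int_0^\tau\bar z\,dm_0 .
$$

Let $\mathbb G_r$ be the centred Gaussian process with covariance $r(e^\theta fg)$, represented by a pair in the same way. Since $z-\bar z(u)$ is orthogonal to every function of $u$ in $L^2(e^\theta r)$, the law of $\mathsf L_r\mathbb G_r$ is $\Gamma(\theta,r)$. This law is continuous in $r$.

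### S2. Proofs

#### S2.1. Proof of Theorem 1

**Lemma 1.** *For unit weights or weights satisfying Condition 2, $\|m_0^W\|_\infty+|m_1^W|=O_p(1)$. Moreover, for every $\varepsilon>0$,*
$$
\lim_{\delta\to0}\limsup_n\mathsf P\{A_n,\ w(m_0^W,\delta)>\varepsilon\}=0 .
$$

*Proof.* Condition on the weights. For bounded $f$, $\mathbb M^Wf$ is then the terminal value of a martingale in calendar time. Its predictable variation is $n^{-1}\sum_iW_i^2R_i(e^{\theta_n}f^2)$, and its jumps are at most $n^{-1/2}\|f\|_\infty\max_iW_i$.

The moment condition gives $\max_iW_i\le n^{1/2-\kappa}$ with probability tending to one, for some $\kappa\in(0,1/2)$. Restrict to such weights, and put
$$
G=A_n\cap\Big\{\sum_i(W_i+W_i^2)a_i\le Kn\Big\}.
$$
Markov's inequality, conditionally on the data, gives $\mathsf P(A_n\setminus G)\le C/K$.

On $G$, the increment of $m_0^W$ over a dyadic interval of length $\tau2^{-j}$ has predictable variation at most $C_K2^{-j}$. By (F1), with $C_K'$ large enough, the probability that $G$ occurs and this increment exceeds
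$$
x_j=C_K'\,j(2^{-j/2}+n^{-\kappa})
$$
in absolute value is at most $2\cdot4^{-j}$. Sum over all intervals at levels $j_0\le j\le J=\lceil\log_2n\rceil$. Outside an event of probability $2^{2-j_0}$, all these increments obey their bounds on $G$.

The process $m_0^W$ is a difference of two nondecreasing functions. On $G$, its compensator part increases by at most $C_Kn^{-1/2}$ over an interval of level $J$. Its oscillation on such an interval is therefore at most $x_J+2C_Kn^{-1/2}$. Dyadic chaining gives
$$
w(m_0^W,\tau2^{-j_0})\le C_K''\Big(\sum_{j\ge j_0}j2^{-j/2}+n^{-\kappa}\log^2n\Big).
$$
Let $n$, then $j_0$, then $K$ tend to infinity. The bound on $\|m_0^W\|_\infty$ follows from the same display and $m_0^W(0)=0$. The bound on $m_1^W$ follows from (F1). ∎

The next lemma takes the place of the law of large numbers for independent individuals.

**Lemma 2.** *For every bounded Borel function $f$ on $\mathcal X$,*
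$$
n^{-1}\sum_i(M_if)^2=\bar R_n(e^\theta f^2)+o_p(1),\qquad n^{-1}\max_i(M_if)^2=o_p(1).
$$

*Proof.* Let $X_i$ be the calendar-time martingale with terminal value $M_if$, stopped when the exposure of individual $i$ first exceeds $\tau\epsilon_nn$. On $A_n$, no stopping occurs. The predictable variations $V_i$ are continuous and satisfy
$$
V_i(\infty)\le C\epsilon_nn,\qquad \sum_iV_i(\infty)\le Cn .
$$

The processes $K_i=X_i^2-V_i$ are martingales of finite variation, with jumps $2X_{i-}f+f^2$. By Doob's inequality,
$$
\mathsf EK_i(\infty)^2\le C\,\mathsf E\int(X_{i-}^2+1)\,dV_i\le C\epsilon_nn\,\mathsf EV_i(\infty).
$$
They have no common jumps and are therefore orthogonal. Hence
$$
\mathsf E\Big\{\sum_iK_i(\infty)\Big\}^2=\sum_i\mathsf EK_i(\infty)^2\le C\epsilon_nn^2 .
$$
This proves the first assertion, since $\theta_n\to\theta$ uniformly. The second follows from
$$
\max_iX_i(\infty)^2\le\max_iV_i(\infty)+\Big\{\sum_iK_i(\infty)^2\Big\}^{1/2}. \qquad ∎
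$$

**Lemma 3.** *For unit weights or weights satisfying Condition 2,*
$$
\sqrt n(\hat\beta^W-\beta_n,\ \widehat H^W-H_n)=\mathsf L_{\bar R_n}\mathbb M^W+o_p(1)
$$
*in the uniform norm.*

*Proof.* We first show that
$$
\|S_k^W(\beta_n,\cdot)-S_k(\beta,\cdot)\|_\infty=o_p(1),\qquad \|S_k^W(\beta_n,\cdot)\|_v=O_p(1). \tag{S2}
$$
The second bound follows from $n^{-1}\sum_iW_ia_i=O_p(1)$.

For the first, work conditionally on the data. Write each entry of individual $i$'s contribution as a difference of two nondecreasing functions bounded by $Ca_i$. At a fixed point, the weighted and unweighted averages of either part differ by a centred variable with variance at most
$$
Cn^{-2}\sum_ia_i^2\le C\epsilon_n .
$$
The same holds for one-sided limits. Choose $O(1/\delta)$ points between which the unweighted average increases by at most $\delta$. Monotonicity and $W_i\ge0$ extend the convergence to all $u$, up to $\delta$. Since $\beta_n\to\beta$, this proves (S2).

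Let $Z^W(b,u)$ and $V^W(b,u)$ be the gradient and Hessian of $\log S_0^W(b,u)$ in $b$. Its derivatives of orders one to three are uniformly bounded, because they are cumulants of a bounded covariate. The marginal of $\bar N^W$ in $u$ satisfies
$$
\bar N^W(du)=S_0^W(\beta_n,u)\,dH_n(u)+n^{-1/2}dm_0^W(u). \tag{S3}
$$
The compensator cancels exactly from the weighted score at $\beta_n$, which equals
$$
n^{-1/2}\Big\{m_1^W-\int_0^\tau Z^W(\beta_n,u)\,dm_0^W(u)\Big\}.
$$

By (S1)–(S3) and Lemma 1, the score is $O_p(n^{-1/2})$. The negative Hessian at $b$ is
$$
\int V^W(b,u)\,\bar N^W(du)=\mathcal I+o_p(1)+O_p(|b-\beta_n|),
$$
uniformly in $b$, where $\mathcal I$ is evaluated at $\bar R_n$. Concavity implies that the maximizer exists with probability tending to one on $A_n$, and that
$$
\sqrt n(\hat\beta^W-\beta_n)=\mathcal I^{-1}\Big\{m_1^W-\int_0^\tau Z^W(\beta_n,u)\,dm_0^W\Big\}+o_p(1).
$$

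Next, uniformly in $u$,
$$
\frac1{S_0^W(\hat\beta^W,u)}=\frac{1-(\hat\beta^W-\beta_n)^{\mathrm T}Z^W(\beta_n,u)+O_p(n^{-1})}{S_0^W(\beta_n,u)} .
$$
Integrating against (S3) gives
$$
\sqrt n(\widehat H^W-H_n)(t)=\int_0^t\frac{dm_0^W}{S_0^W(\beta_n,u)}
-\sqrt n(\hat\beta^W-\beta_n)^{\mathrm T}\int_0^tZ^W(\beta_n,u)\,dH_n+o_p(1).
$$
Finally, (S2), Lemma 1 and the second bound in (S1) allow the integrands to be replaced by $1/s_0$ and $\bar z$, evaluated at $\bar R_n$. We may also replace $H_n$ by $H$. ∎

*Proof of Theorem 1.* Put $m^*=\mathbb M^W-\mathbb M$. Subtracting the two versions of Lemma 3 gives
$$
T_n^W=\mathsf L_{\bar R_n}m^*+o_p(1).
$$

Fix a grid of mesh $\delta$. Let $f$ be the vector consisting of $z$ and the indicators $1_{\{u\le t\}}$ at the grid points. Lemma 1 gives $n^{-1}\sum_iM_if=o_p(1)$. By Lemma 2 and polarization, the empirical covariance of the vectors $M_if$ is $\bar R_n(e^\theta ff^{\mathrm T})+o_p(1)$, and their largest norm is $o_p(\sqrt n)$.

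Choose subsets of $A_n$, whose complements in $A_n$ have probability tending to zero, on which these errors vanish uniformly. Along any sequence of data points in these subsets, every subsequence has a further subsequence along which the covariance matrices converge. Apply (F2) and the Cramér–Wold device along it. It follows that the conditional law of
$$
m^*f=n^{-1/2}\sum_i(W_i-1)M_if
$$
is within bounded Lipschitz distance $o_p(1)$ of the law of $\mathbb G_{\bar R_n}f$.

Now replace the path components of $m^*$ and $\mathbb G_{\bar R_n}$ by their linear interpolants on the grid. For $m^*$, Lemma 1 makes the error negligible as $n\to\infty$ and then $\delta\to0$. For $\mathbb G_r$, the error is negligible uniformly in $r\in\mathcal K$, because its path component is a Brownian motion run at bounded speed. The maps $\mathsf L_r$ have uniformly bounded norms, so the theorem follows. ∎

#### S2.2. Proofs of Theorem 2 and Corollary 1

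Subtracting a constant and rescaling, we may assume that $\varphi(0)=0$ and $|\varphi|\le1$. Put $f_n(\vartheta)=\mathsf E_\vartheta\varphi(\omega_n)$.

**Lemma 4.** *Uniformly for parameters in a set bounded in $\|\cdot\|_\infty$,*
$$
|f_n(\vartheta)-f_n(\vartheta')|\le C\sqrt n\,\|\vartheta-\vartheta'\|_2 . \tag{S4}
$$
*For fixed $h$, the likelihood ratio $\Lambda_n=d\mathsf P_{\vartheta+h/\sqrt n}/d\mathsf P_\vartheta$ satisfies*
$$
\log\Lambda_n=\mathbb Mh-\tfrac12\bar R_n(e^\vartheta h^2)+O(n^{-1/2}),\qquad \mathsf E_\vartheta\Lambda_n^2\le C, \tag{S5}
$$
*where $\mathbb M$ is computed at $\vartheta$.*

*Proof.* Put $g=\vartheta'-\vartheta$. By (1),
$$
\frac d{dt}f_n(\vartheta+tg)=\mathsf E_{\vartheta+tg}\big[\varphi(\omega_n)\{Ng-R(e^{\vartheta+tg}g)\}\big].
$$
Differentiation is justified because (1) gives $N(\mathcal X)$ exponential moments of all orders.

The expression in braces is the terminal value of a martingale with continuous predictable variation. On $A_n$, that variation is at most $Cn\|g\|_2^2$. Stop the martingale when its variation exceeds this level. Since $\varphi(\omega_n)$ vanishes outside $A_n$, the Cauchy–Schwarz inequality proves (S4).

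The expansion in (S5) follows from (1), Taylor's formula and $R(\mathcal X)\le C_0n$. Finally,
$$
\Lambda_n^2=\frac{d\mathsf P_{\vartheta+2h/\sqrt n}}{d\mathsf P_\vartheta}\,
\exp\big[R\{e^\vartheta(e^{h/\sqrt n}-1)^2\}\big], \tag{S6}
$$
and the last factor is bounded. ∎

The following lemma applies both at a fixed parameter and under the averages in Theorem 3.

**Lemma 5.** *Let $(\nu_L,\vartheta_L)$ be a random sample size and parameter, with $\nu_L\to\infty$ and $\|\vartheta_L-\theta\|_\infty\to0$ in probability. Suppose that*
$$
\mathsf E\,d_{\nu_L}(\vartheta_L;h,\varphi)\to0 \tag{S7}
$$
*for a $\|\cdot\|_2$-dense set of directions $h$ and a uniformly dense set of functions $\varphi$. Then $\mathsf E\Delta_{\nu_L}(\vartheta_L;\psi)\to0$ for every $\psi$, and $\mathsf Ec_{\nu_L}(\vartheta_L)\to0$.*

*Proof.* By (S4) and uniform approximation, (S7) extends to all $h$ and $\varphi$. We may discard the event $\|\vartheta_L-\theta\|_\infty>1$.

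Draw $(\nu_L,\vartheta_L)$ and then run the corresponding study. Theorem 1 and Lemmas 1–3 hold along every deterministic sequence with $n\to\infty$ and $\theta_n\to\theta$. They therefore hold under this mixture.

Let $Q_L$ be the subprobability law of $(\bar R_n,\mathbb M)$ restricted to $A_n$, with $n=\nu_L$. By Lemma 1 and compactness of $\mathcal K$, these laws are tight, and every limit $Q$ is carried by continuous paths. Pass to a convergent subsequence.

Suppose that the function component of $h$ is a step function. Then $\mathbb Mh$ is a finite linear combination of coordinates of $(m_0,m_1)$; write this combination as $m(h)$. The map $r\mapsto r(e^\theta h^2)$ is continuous on $\mathcal K$, by the $L^1$ continuity of the $s_k$. Moreover,
$$
d_n(\vartheta;h,\varphi)=\mathsf E_\vartheta\{\varphi(\omega_n)(\Lambda_n-1)\}.
$$
The expansion and uniform integrability in (S5) yield
$$
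\mathsf E\,d_{\nu_L}(\vartheta_L;h,\varphi)\to
\int\varphi(r)\big[\exp\{m(h)-\tfrac12r(e^\theta h^2)\}-1\big]\,Q(dr,dm). \tag{S8}
$$

By (S7), this integral is zero for all $\varphi$. Hence, for $Q$-almost every $r$,
$$
\mathsf E_Q\{e^{m(h)}\mid r\}=\exp\{\tfrac12r(e^\theta h^2)\}
$$
simultaneously for all step directions with rational values and breakpoints in $\tau\mathbb Q$. These Laplace transforms identify the conditional law of $m$ as that of $\mathbb G_r$.

Lemma 3 and continuity of $\mathsf L$ now show that $(\bar R_n,T_n)$, restricted to $A_n$, converges to
$$
Q(dr)\,\Gamma(\theta,r). \tag{S9}
$$
Theorem 1 gives the same limit for $(\bar R_n,T_n^W)$. This proves the assertion about $\Delta$.

Let $q(r)$ be the $(1-\alpha)$-quantile of $\|\zeta\|_\infty$ under $\Gamma(\theta,r)$. By (F3), it is unique and continuous in $r$. Theorem 1 and compactness of $\mathcal K$ give
$$
\sqrt n\,\hat q=q(\bar R_n)+o_p(1) \tag{S10}
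$$
for grid calibration. The box and grid discrepancies differ by at most the largest jump of $\widehat H$, which is $o_p(n^{-1/2})$ by Lemmas 1 and 3. Thus (S10) also holds for box calibration.

Under (S9), the event $\|\zeta\|_\infty\le q(r)$ has conditional probability $1-\alpha$ and a null boundary. The averaged coverage error therefore tends to zero along the subsequence. Every subsequence admits such a further subsequence, which completes the proof. ∎

*Proof of Theorem 2.* Sufficiency and the assertion about coverage follow from Lemma 5 with $(\nu_L,\vartheta_L)=(L,\theta)$.

Conversely, suppose that the bootstrap is valid, and take any limit $Q$ as above. Validity, Theorem 1 and Lemma 3 imply that $\mathsf L_rm$ has conditional law $\Gamma(\theta,r)$. Since $\mathsf L_r$ is invertible, $m$ has the conditional law of $\mathbb G_r$.

The integral in (S8) is therefore zero. That display was derived without using (S7), so $d_n(\theta;h,\varphi)\to0$ for all step directions. Inequality (S4) extends this to all directions. ∎

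*Proof of Corollary 1.* The first case is the second with $\sigma_n=0$. By the second-moment bound in (S5),
$$
\varphi(\omega_n)-\varphi(\omega_n')\to0
$$
in probability under both $\mathsf P_\theta$ and $\mathsf P_{\theta+h/\sqrt n}$.

Apply (S6) to the study stopped at $\sigma_n$. The likelihood ratio on $\mathcal F_{\sigma_n}$ has mean one and second moment at most $\exp\{o(1)\}$, so it tends to one in $L^2$. The two expectations of $\varphi(\omega_n')$ thus differ by $o(1)$, and Theorem 2 applies. ∎

#### S2.3. Proof of Theorem 3

**Lemma 6.** *Let $F_n:\mathbb R\to[-1,1]$ have Lipschitz constant $O(\sqrt n)$ on each bounded interval. Put $D_n(t)=F_n(t+n^{-1/2})-F_n(t)$. Then:*

*(a) $(\log L)^{-1}\sum_{n\le L}D_n(t)/n\to0$ for Lebesgue-almost every $t$;*

*(b) $D_n(t)\to0$ for Lebesgue-almost every $t$ at which $F_n(t)$ converges.*

*Proof.* Let $\chi\ge0$ be Lipschitz with compact support. The function $\chi D_k$ has Lipschitz constant $O(\sqrt k)$. For $k\le n$, translation of the integral gives
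$$
\Big|\int\chi D_kD_n\Big|
=\Big|\int F_n(t)\{(\chi D_k)(t-n^{-1/2})-(\chi D_k)(t)\}\,dt\Big|
\le C\sqrt{k/n}.
$$
Consequently, for $L\ge2$,
$$
\int\chi\Big(\sum_{n\le L}\frac{D_n}n\Big)^2
\le C\sum_{n\le L}\sum_{k\le n}k^{-1/2}n^{-3/2}\le C\log L .
$$
Along $L_j=\lceil e^{j^2}\rceil$, the squared logarithmic means thus have summable integrals against $\chi$. They tend to zero almost everywhere on $\{\chi>0\}$. Since $|D_n|\le2$ and $\log L_{j+1}/\log L_j\to1$, convergence extends to all $L$. This proves (a).

For (b), Egorov's theorem covers the convergence set, up to a null set, by countably many compact sets $E$ on which $F_n$ converges uniformly. The limit is continuous on each such set.

At a Lebesgue density point $t$ of $E$, there are points $t_n\in E$ with $t_n=t+n^{-1/2}+o(n^{-1/2})$. The Lipschitz bound gives
$$
F_n(t+n^{-1/2})-F_n(t_n)\to0 .
$$
Uniform convergence on $E$ and continuity of the limit give $F_n(t_n)-F_n(t)\to0$. ∎

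*Proof of Theorem 3.* Choose a countable dense set of functions $\varphi$. Choose also a countable set of nonzero Cameron–Martin directions $h$ that is dense in $\Theta$. It is then $\|\cdot\|_2$-dense among all directions.

Fix one pair $(h,\varphi)$. By (S4), Lemma 6 applies to $F_n(t)=f_n(\theta+th)$ on every line parallel to $h$. Consider the following two Borel sets of parameters:

- those at which the logarithmic mean of $d_n(\theta;h,\varphi)$ does not tend to zero;
- those at which $f_n(\theta)$ converges but $d_n(\theta;h,\varphi)$ does not tend to zero.

Each meets every such line in a Lebesgue-null set. By (F3), each is $\Pi$-null. Remove their union over the countably many pairs $(h,\varphi)$.

For any remaining $\theta$, apply Lemma 5 with $\vartheta_L=\theta$ and $\mathsf P(\nu_L=n)\propto1/n$ for $n\le L$. This proves (i).

If $\omega_n$ also converges in distribution at $\theta$, then $f_n(\theta)$ converges for every $\varphi$. Lemma 5 with $\nu_L=L$ proves (ii).

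For (iii), take $\nu_n=n$ and $\vartheta_n=\theta+\delta_ng$, with $g\sim\Pi$. The expectation in (S7) is the difference between the integrals of $f_n(\theta+\delta_n\,\cdot)$ under $\Pi$ and under its translate by $h/(\delta_n\sqrt n)$. It tends to zero by (F3), and Lemma 5 applies. ∎

#### S2.4. Proof of Theorem 4

All individuals enter at time zero. Put $t_k=1-2^{-k}$, and let stage $k$ be $(t_{k-1},t_k]$, for $k=1,\dots,K$.

At the start of stage $k$, censor all individuals with index above $8^{-k}n$, unless censoring has been suspended. At the end of stage $k$, suspend it for the rest of the study if
$$
\operatorname{dist}\{\widehat H(t_k),G_k\}>(C_12^k+1)n^{-1/2}. \tag{S11}
$$
The deterministic sets $G_k$ and the constant $C_1$ are chosen below. No censoring occurs between $t_K$ and time one.

**Width after suspension.** By the law of large numbers for the finitely many index groups, with probability tending to one the risk set is at least $c8^{-k}n$ when the last reduction was at stage $k$. Here $c>0$ is an absolute constant. Condition 1 therefore holds with probability tending to one, for a suitable $c_0$.

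If censoring is first suspended at $t_k$, then
$$
\int_0^1\frac{dH}{S_0}\le C\Big(\sum_{j\le k}8^j2^{-j}+8^k2^{-k}\Big)\le C4^k .
$$
By (S10), we can choose $C_1$, depending only on $\alpha$, such that $\sqrt n\,\hat q\le C_12^k$ on this event, apart from probability $o(1)$.

**Probability of suspension.** Couple the study with one that never suspends censoring. In that study, put $X_k=\sqrt n(\widehat H-H)(t_k)$. The two studies agree until suspension.

By Corollary 1 and Theorem 1, $(X_1,\dots,X_K)$ converges to a Gaussian random walk whose $k$th increment has variance between $4^k/e$ and $C4^k$. Hence
$$
\limsup_n\mathsf P\big(|X_k|\le C_12^k+2\text{ for all }k\le K\big)\le\pi^K, \tag{S12}
$$
where $\pi=\mathsf P\{|N(0,1)|\le\sqrt e\,(C_1+1)\}<1$.

**Coverage.** Suppose that each $G_k$ has a point within $n^{-1/2}$ of $H(t_k)$, and that distinct points of $G_k$ are at least $Dn^{-1/2}$ apart.

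Suspension at $t_k$ then implies $|X_k|>C_12^k$, so the band fails, apart from probability $o(1)$. If suspension never occurs, either the event in (S12) holds or
$$
\max_k|X_k|\ge D-C_12^K-2 .
$$
Choose $K$ with $\pi^K<\varepsilon/3$. Then choose an integer $D$ so that the last event has limiting probability below $\varepsilon/3$ for all $\|\eta\|_\infty\le1$. The coverage is at most $\varepsilon$ for all large $n$ at which the assumptions on the $G_k$ hold.

Taking $G_k=\{H(t_k)\}$ proves (i).

For (ii), divide the integers in $[4^j,4^{j+1})$ into $D^K$ consecutive runs whose lengths differ by at most one. Assign one vector $\phi\in\{0,\dots,D-1\}^K$ to each run, and use
$$
G_k=2^{-j}(D\mathbb Z+\phi_k).
$$
These rules do not depend on $\eta$. Their spacing is $D2^{-j}\ge Dn^{-1/2}$. For every $\eta$, one vector $\phi$ satisfies
$$
\operatorname{dist}\{H(t_k),G_k\}\le2^{-j-1}\le n^{-1/2}\qquad(k\le K).
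$$
For large $j$, the coverage is at most $\varepsilon$ throughout the corresponding run, whose length is at least $D^{-K}4^j$. ∎
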